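# Finding minimal d-separators without traversing the graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Zander and Liśkiewicz showed that a minimal d-separator in a causal graph with $n$ nodes and $m$ edges can be found in time $\mathcal O(n+m)$. We show that after one polynomial-time preprocessing, the size of the graph contributes only a logarithmic factor. For directed acyclic graphs (DAGs), completed partially directed acyclic graphs (CPDAGs) and restricted chain graphs (RCGs), our randomized algorithm finds a minimal separator in time $\mathcal O(k^3\log n)$, where $k$ is the total size of the query and the answer. A query consists of two arbitrary node sets and lists of mandatory and forbidden nodes. For ancestral graphs (AGs) we find a separator of minimum cardinality deterministically in query time $\mathcal O(k^3n)$. We relate the preprocessing cost to 4-clique detection and apply the method to back-door adjustment.

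## 1 INTRODUCTION

A causal graph encodes conditional independences through d-separation [9]. A path in a DAG is blocked by a set $\mathbf Z$ if one of its non-colliders is in $\mathbf Z$, or one of its colliders is not an ancestor of $\mathbf Z$. The set separates $\mathbf X$ from $\mathbf Y$ if it blocks all paths between them. Since every conditioning variable has to be measured and makes estimation harder, one usually wants a separator without superfluous nodes.

### 1.1 Repeated searches for separators

Many tasks ask for separators in the same graph again and again. Model testing needs one for each non-adjacent pair of nodes [18], as do the graph distances of Wahl and Runge [19]. In covariate selection the question changes with the exposure, the outcome, and the variables that must or must not be used. A graph admits exponentially many such queries, so the answers cannot be tabulated.

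Tian, Paz and Pearl [14] find minimal separators in the moral graph, and Acid and de Campos [1] find minimum ones by network flows. Van der Zander and Liśkiewicz [17] avoid moralization and find minimal separators in time $\mathcal O(n+m)$ in DAGs, CPDAGs, RCGs and AGs. The later reachability framework of Wienöbst, Weichwald and Henckel [20] and the algorithm of Heng, Sun and Guo [3] also search the graph for each query. To our knowledge, $\mathcal O(n+m)$ is the best published bound per query, even if preprocessing is allowed and the answer is a single node.

With preprocessing, *checking* a given small set is the easier problem. It is a reachability question in a slightly modified fixed digraph, so the oracle of van den Brand and Saranurak [15] applies. Fast checking does not give fast *finding*, because the usual algorithms prune an initial separator that may have $\Theta(n)$ nodes. This paper is about finding.

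### 1.2 Our contribution

We solve the search problem of [17], including its constraints $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$. The set $\mathbf R$ is given by listing the forbidden nodes $\mathbf F$. Let $k=|\mathbf X|+|\mathbf Y|+|\mathbf F|+|\mathbf Z|$, where $\mathbf Z$ is the returned separator. We obtain the following bounds.

| Graphs | Separator | Preprocessing | Query | |
|---|---|---|---|---|
| DAG, CPDAG, RCG, AG | minimal | none | $\mathcal O(n+m)$ | [17] |
| DAG, CPDAG, RCG | minimal | $\mathcal O(\min\{n^2m,n^{3.26}\})$ | $\mathcal O(k^3\log n)$ | Theorem 5.4(a) |
| DAG, CPDAG, RCG | minimal | $\mathcal O(nm)$ | $\mathcal O(kn+k^3)$ | Theorem 5.4(b) |
| AG | minimum | $\mathcal O(n^2m)$ | $\mathcal O(k^3n)$ | Theorem 5.5 |

Theorem 5.4(a) is our main result. For bounded $k$ it reduces the query time from linear to logarithmic. It assumes nothing about degrees or treewidth, and $k$ need not be known in advance. The price is the preprocessing and a polynomially small error probability.

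There is no gain for a single query or for large $k$, but there need be no asymptotic loss either. One can answer the first $n^2$ queries by [17], then preprocess, and afterwards interleave the two algorithms.

Several ingredients are known. Greedy removal of nodes from a separator appears in [14]. Counting paths modulo a prime and cancelling the unwanted ones is used in [4, 15], and our tables resemble the trek rule for covariances [12]. Mathialagan, Vassilevska Williams and Xu [7] use random fingerprints and reverse topological scans to find lowest common ancestors. Theorem 5.5 applies the sparse certificates of Nagamochi and Ibaraki [8]; for undirected graphs, Lugosi et al. [6] obtain a similar bound from covariance queries. What is new is that greedy removal in reverse topological order has only $\mathcal O(k)$ significant steps, each of which can be located by binary search in tables that do not depend on the query.

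Section 2 fixes the notation and Section 3 describes the method. Section 4 proves the structural facts behind the algorithms of Section 5. Section 6 gives applications, and Section 7 discusses what remains open.

## 2 PRELIMINARIES

We use the graph classes and the notion of separation of [17] and, as there, assume $m\ge n$. The node set is $\mathbf V$. We write $Pa$, $Ch$, $An$ and $De$ for parents, children, ancestors and descendants. A node is its own ancestor and descendant, and $Ch[u]=\{u\}\cup Ch(u)$. In an AG, $pAn(\mathbf W)$ is the set of nodes with a path to $\mathbf W$ whose edges are undirected or directed towards $\mathbf W$. In a DAG, $pAn=An$.

A *query* consists of pairwise disjoint sets $\mathbf X,\mathbf Y,\mathbf I,\mathbf F$, given as lists, with $\mathbf X$ and $\mathbf Y$ non-empty. Put
$$\mathbf U=\mathbf X\cup\mathbf Y\cup\mathbf F,\qquad \mathbf R=\mathbf V\setminus\mathbf U,\qquad \mathbf Q=\mathbf X\cup\mathbf Y\cup\mathbf I,\qquad \mathbf A=pAn(\mathbf Q).$$
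A separator $\mathbf Z$ of $\mathbf X$ and $\mathbf Y$ is *admissible* if $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$. It is *minimal* if, in addition, no proper subset is an admissible separator. The answer to a query is a minimal separator $\mathbf Z$, or $\bot$ if there is none. We set $k=|\mathbf U|+|\mathbf Z|$ in the first case and $k=|\mathbf U|+|\mathbf I|$ in the second. Running times refer to a word RAM with $\Theta(\log n)$-bit words.

The *augmented graph* of an AG joins two nodes if the AG has a path between them whose internal nodes are all colliders. We use four published facts.

* **(F1)** In an AG, $\mathbf Z$ separates $\mathbf X$ and $\mathbf Y$ iff it meets every path between them in the augmented graph of the subgraph induced by $pAn(\mathbf X\cup\mathbf Y\cup\mathbf Z)$ [10].
* **(F2)** Every minimal separator is contained in $\mathbf A$ [17, Corollary 4.3].
* **(F3)** A CPDAG or RCG has the same separators as each of its consistent DAG extensions [16]. An extension is obtained in linear time by orienting the chordal undirected components along a maximum cardinality search [13].
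* **(F4)** The edges of a simple undirected graph can be partitioned in linear time into forests $E_1,E_2,\dots$ such that, for every $j$, the ends of each edge outside $E_1\cup\dots\cup E_j$ are joined by $j$ internally vertex-disjoint paths in $E_1\cup\dots\cup E_j$ [8].

By (F3), it suffices to treat DAGs and AGs. The nodes of a DAG are numbered $1,\dots,n$ in any fixed topological order, so $u\to v$ implies $u<v$.

## 3 MINIMAL SEPARATORS IN DAGS BY A BACKWARD SWEEP

We use the standard device of replacing the cliques of a moral graph by stars. For an AG, let $\mathcal H$ be the undirected graph that contains each node $v$ together with a new vertex $v^\circ$, its *hub*. The edges are

* $v-v^\circ$ for every node $v$,
* $u-v^\circ$ for every edge $u\to v$,
* $u^\circ-v^\circ$ for every edge $u\leftrightarrow v$, and
* $u-v$ for every undirected edge $u-v$.

Let $\mathcal H_{\mathbf A}$ be the subgraph induced by $\mathbf A$ and its hubs. A *cut* is a set $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R\cap\mathbf A$ such that $\mathcal H_{\mathbf A}-\mathbf Z$ has no path from $\mathbf X$ to $\mathbf Y$. Hubs are never deleted. We will see that the inclusion-minimal cuts are the minimal separators. In a DAG, the following slow procedure finds one.

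> **function** SWEEP($\mathbf X,\mathbf Y,\mathbf I,\mathbf F$)
> 1. $\mathbf Z:=\mathbf R\cap\mathbf A$
> 2. **if** $\mathbf Z$ is not a cut **then return** $\bot$
> 3. **for** $w\in(\mathbf R\cap\mathbf A)\setminus\mathbf I$ in decreasing order **do**
>    * **if** $\mathbf Z\setminus\{w\}$ is a cut **then** $\mathbf Z:=\mathbf Z\setminus\{w\}$
> 4. **return** $\mathbf Z$

The nodes considered in the loop are the *candidates*. A candidate is *released* if it is removed from $\mathbf Z$, and *kept* otherwise.

Call the query nodes in $\mathbf A$ and the nodes kept so far *anchors*. Because of the order, every released node is connected to an anchor along a directed path. So it is enough to remember which anchors have hubs in the same component. This small partition changes only $\mathcal O(k)$ times, and our algorithm jumps from one change to the next.

For example, take $\mathbf X=\{x\}$, $\mathbf Y=\{y\}$, the order $u<v<z<x<y$, and the edges $u\to x$, $u\to z$, $v\to z$, $v\to y$, $z\to x$, $z\to y$. Initially the classes are $\{x\}$ and $\{y\}$. Node $z$ reaches both, so it is kept and forms a third class. Node $v$ is released and merges $\{z\}$ with $\{y\}$. Then $u$ reaches both remaining classes and is kept, giving $\{u,z\}$. If the edges are replaced by long directed paths, there are still only these three changes.

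## 4 PROPERTIES OF THE SWEEP

We first justify the use of cuts.

**Lemma 4.1.** *In an AG, a set $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R\cap\mathbf A$ is a separator iff it is a cut. The minimal separators are exactly the inclusion-minimal cuts, and one exists iff $\mathbf R\cap\mathbf A$ is a cut.*

*Proof.* We claim that distinct $u,v\in\mathbf A$ are adjacent in the augmented graph on $\mathbf A$ iff $\mathcal H_{\mathbf A}$ has a $u$–$v$ path whose internal vertices are all hubs.

An edge of any type between $u$ and $v$ gives such a path. On a longer path whose internal nodes $c_1,\dots,c_r$ are colliders, consecutive $c_i$ are joined by bidirected edges. Hence $c_1^\circ-\dots-c_r^\circ$ is a path, and $u$ and $v$ are attached to its ends directly or through their own hubs.

Conversely, a path without internal vertices is an edge of the AG. A path $u-c_1^\circ-\dots-c_r^\circ-v$ gives $c_1\leftrightarrow\dots\leftrightarrow c_r$ with $c_1\in Ch[u]$ and $c_r\in Ch[v]$. This yields a walk from $u$ to $v$ whose internal nodes are colliders and on which only $u$ and $v$ can repeat. A shortest subwalk between $u$ and $v$ is the required path.

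Since $pAn(\mathbf X\cup\mathbf Y\cup\mathbf Z)=\mathbf A$, the claim and (F1) give the first statement. The others follow from (F2), because a superset of a cut within $\mathbf R\cap\mathbf A$ is again a cut. □

For the rest of this section the graph is a DAG.

**Lemma 4.2.** *If an admissible separator exists, SWEEP returns the one that minimizes $\sum_{w\in\mathbf Z}2^w$, which is in particular minimal. Otherwise it returns $\bot$.*

*Proof.* Lemma 4.1 covers the answer $\bot$ and shows that every admissible separator contains a cut. The output $\mathbf Z$ is a cut. Suppose that a cut $\mathbf Z'$ has a smaller sum. The largest node $w$ on which they differ then lies in $\mathbf Z\setminus\mathbf Z'$. The set tested in the iteration for $w$ contains $\mathbf Z'$, so it is a cut. Thus $w$ was released, a contradiction. □

We now add *links* to $\mathcal H_{\mathbf A}$: an edge between any two nodes of $\mathbf X$, and between any two nodes of $\mathbf Y$. This does not change the cuts. The rest of this section remains valid with further links between nodes of $\mathbf U\cap\mathbf A$, which we use in Section 6.2.

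For $t=n,\dots,0$, consider the moment when exactly the candidates larger than $t$ have been processed.

* $\mathcal H^t$ is $\mathcal H_{\mathbf A}$ minus the current $\mathbf Z$. Its vertices are the hubs of $\mathbf A$, the nodes of $\mathbf U\cap\mathbf A$, and the nodes released so far.
* The set $\mathbf S_t$ of anchors consists of $\mathbf U\cap\mathbf A$, $\mathbf I$, and the nodes kept so far.
* The partition $\mathcal P_t$ puts two anchors in the same *class* iff their hubs are connected in $\mathcal H^t$.

We call $(\mathbf S_t,\mathcal P_t)$ the *state*. Each of $\mathbf X$ and $\mathbf Y$ lies within one class. SWEEP returns $\bot$ iff these two classes coincide in $\mathcal P_n$. Otherwise they remain distinct and the output is $\mathbf S_0\setminus\mathbf U$.

Fix a state $(\mathbf S,\mathcal P)$. Let $D(w)$ be the set of anchors $a$ for which there is a directed path from $w$ to $a$ whose only anchor is $a$. Thus $D(w)=\{w\}$ for $w\in\mathbf S$. Since $\mathbf Q\subseteq\mathbf S\subseteq\mathbf A$, we have $D(w)\ne\emptyset$ iff $w\in\mathbf A$. The *contacts* of $w\in\mathbf A$ are the anchors
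$$C(w)=D(w)\cup(Pa(w)\cap\mathbf U).$$
A node is *critical* if it lies in $\mathbf A$ and its contacts meet at least two classes.

**Lemma 4.3.** *In the state $(\mathbf S_t,\mathcal P_t)$ the following hold.*

*(a) No anchor and no node larger than $t$ is critical.*

*(b) Suppose that $w=t$ is a candidate. The classes whose components in $\mathcal H^t$ contain a neighbor of $w$ are exactly those that meet $C(w)$. The hub $w^\circ$ is connected in $\mathcal H^t$ to the hubs of all nodes in $Pa(w)\cap\mathbf U$, and is isolated if there are no such nodes.*

*Proof.* We make two observations.

(i) If $v\in\mathbf A$ and $u\in Pa(v)\cap\mathbf U$, then $u^\circ-u-v^\circ$ is a path in $\mathcal H^t$.

(ii) If $v>t$ and $a\in D(v)$, then $v^\circ$ and $a^\circ$ are connected in $\mathcal H^t$. Indeed, let $v=v_1\to\dots\to v_r=a$ witness $a\in D(v)$. The nodes $v_1,\dots,v_{r-1}$ lie in $\mathbf A\setminus\mathbf S_t$ and exceed $t$, so they have been released. Hence $v_1^\circ-v_1-v_2^\circ-\dots-v_r^\circ$ is a path in $\mathcal H^t$.

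If $v\in\mathbf A$ is an anchor or exceeds $t$, these observations connect the hubs of all its contacts to $v^\circ$. This proves (a).

For (b), the neighbors of $w$ in $\mathcal H_{\mathbf A}$ are $w^\circ$ and the hubs $c^\circ$ with $c\in Ch(w)\cap\mathbf A$. Each such $c$ exceeds $t$ and has $D(c)\neq\emptyset$, and $D(w)$ is the union of these sets $D(c)$. By (ii), the hubs $c^\circ$ lie in exactly the components of the classes that meet $D(w)$. The neighbors of $w^\circ$ are $w$ and its parents. None of them has been released yet, so only those in $\mathbf U$ belong to $\mathcal H^t$. Now apply (i). □

**Lemma 4.4.** *Suppose SWEEP does not return $\bot$. If the current state has no critical node, it is the final state. Otherwise the next change occurs at the largest critical node $w$, as follows.*

*(K) If $C(w)$ meets the classes of both $\mathbf X$ and $\mathbf Y$, then $w$ becomes an anchor. It joins the class containing $Pa(w)\cap\mathbf U$, or forms a new class if this set is empty.*

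*(M) Otherwise, the classes that meet $C(w)$ are merged.*

*The state changes at most $2k$ times.*

*Proof.* Consider the step from $t$ to $t-1$. Nothing happens unless $w=t$ is a candidate. In that case, by Lemma 4.3(b), $w$ is kept iff $C(w)$ meets the classes of $\mathbf X$ and $\mathbf Y$. Keeping $w$ leaves the graph unchanged and has effect (K). Releasing it has effect (M), which changes nothing if $w$ is not critical. By Lemma 4.3(a), every critical node is an unprocessed candidate. So the state stays the same until the largest one is reached.

Each step (K) adds one anchor and at most one class, and $|\mathbf S_0|\le k$. Thus there are at most $k$ such steps, and at most $k$ classes are present initially or added later. Each step (M) at a critical node reduces the number of classes, so there are at most $k$ of those too. □

## 5 ALGORITHMS

By Lemma 4.4, we only need to compute the initial state and then repeatedly locate the largest critical node. Throughout, we store the adjacency matrix and the sets $pAn(v)$, which takes time $\mathcal O(nm)$. The graph is a DAG in Sections 5.1 and 5.2.

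### 5.1 The initial state

Let $J(u,u',v)$ be true iff $Ch[u]\cap Ch[u']\cap An(v)\neq\emptyset$. One search for descendants per pair $u,u'$ fills this table in time $\mathcal O(n^2m)$. It is also the Boolean product of an $n^2\times n$ and an $n\times n$ matrix, which takes time $\mathcal O(n^{3.26})$ [5].

**Lemma 5.1.** *The state $(\mathbf S_n,\mathcal P_n)$ can be computed in time $\mathcal O(k^3)$ with the table $J$, and in time $\mathcal O(kn)$ without it.*

*Proof.* A node $u\in\mathbf U$ lies in $\mathbf A$ iff $J(u,u,v)$ holds for some $v\in\mathbf Q$. This gives $\mathbf S_n$.

The graph $\mathcal H^n$ consists of $\mathbf U\cap\mathbf A$ and pairwise non-adjacent hubs. Each $u\in\mathbf U\cap\mathbf A$ is adjacent to its own hub. Two such nodes $u,u'$ are adjacent to a common hub iff $J(u,u',v)$ holds for some $v\in\mathbf Q$. The hub of $i\in\mathbf I$ has the neighbors $Pa(i)\cap\mathbf U$. These relations and the links form a graph on $\mathbf S_n$ whose components are the classes.

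Without $J$, compute $\mathbf A$ as a union of at most $k$ stored sets and search $\mathcal H^n$, which has $\mathcal O(kn)$ edges. □

### 5.2 Finding a minimal separator

We work over a prime field $\mathbb F_p$ with $p>n$ and give each edge $e$ two indeterminates $\lambda_e,\mu_e$. The $\lambda$-weight of a directed path is the product of its $\lambda_e$; a path without edges has weight 1. Let $M_\lambda(w,b)$ be the total $\lambda$-weight of the directed paths from $w$ to $b$.

For a state $(\mathbf S,\mathcal P)$ of the sweep and $a\in\mathbf S$, let $\pi_\lambda(w,a)$ be the total $\lambda$-weight of those paths from $w$ to $a$ whose only anchor is $a$. This polynomial is non-zero iff $a\in D(w)$. Splitting paths at their first anchor gives
$$M_\lambda(w,b)=\sum_{a\in\mathbf S}\pi_\lambda(w,a)\,M_\lambda(a,b)\qquad(b\in\mathbf S).\tag{1}$$
Define $M_\mu$ and $\pi_\mu$ in the same way. For $b\in\mathbf S$ put
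$$\sigma(w,b)=\pi_\mu(w,b)+\begin{cases}\mu_{b\to w}&\text{if }b\in Pa(w)\cap\mathbf U,\\0&\text{otherwise.}\end{cases}$$
Number the classes consecutively, and let $r_a\le n$ be the number of the class of $a$. Define
$$\varphi_w=\sum_{a,b\in\mathbf S}(r_a-r_b)\,\pi_\lambda(w,a)\,\sigma(w,b),\qquad \Phi_j=\sum_{w\ge j}\varphi_w .$$
These polynomials have degree less than $2n$.

**Lemma 5.2.** *The polynomial $\varphi_w$ is non-zero iff $w$ is critical. The polynomial $\Phi_j$ is non-zero iff some node $w\ge j$ is critical.*

*Proof.* The term indexed by $(w,a,b)$ is non-zero iff $w\in\mathbf A$, $a\in D(w)$, $b\in C(w)$, and $a,b$ lie in different classes. For $w\in\mathbf A$ we have $\emptyset\ne D(w)\subseteq C(w)$. So such $a,b$ exist iff $w$ is critical.

It remains to exclude cancellation. A critical $w$ is not an anchor, by Lemma 4.3(a). Hence the $\lambda$-part of any monomial in a non-zero term is a directed path with at least one edge, which determines $w$ and $a$. The $\mu$-part is either a path from $w$ to $b$ or the single edge $b\to w$, so it then determines $b$. Each monomial therefore occurs only once, with coefficient $r_a-r_b\neq0$. □

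During preprocessing we substitute independent uniform elements of $\mathbb F_p$ for the indeterminates. The values of $M_\lambda$ and $M_\mu$ are computed in time $\mathcal O(nm)$ by dynamic programming along the topological order. For all nodes $j,c,d$ we also store
$$T_j(c,d)=\sum_{w\ge j}M_\lambda(w,c)M_\mu(w,d),\qquad T'_j(c,d)=\sum_{w\ge j,\ w\in Ch(d)}M_\lambda(w,c)\,\mu_{d\to w}.$$
These are suffix sums, so they take $\mathcal O(n^3)$ time and space. They do not depend on the query.

**Lemma 5.3.** *Given a state, the value of any $\Phi_j$ can be computed in time $\mathcal O(k^2)$. Without the tables $T,T'$, the values $(\pi_\lambda(w,a))_{a\in\mathbf S}$ for a given $w$ can be computed in time $\mathcal O(k^2)$, and the value of any $\varphi_w$ in time $\mathcal O(k)$ after $\mathcal O(k^2)$ work per state.*

*Proof.* The submatrices $M_\lambda[\mathbf S,\mathbf S]$ and $M_\mu[\mathbf S,\mathbf S]$ are triangular with unit diagonal under every substitution. Linear systems with these matrices can therefore be solved in time $\mathcal O(k^2)$. In particular, (1) yields the values $\pi_\lambda(w,a)$.

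For vectors $\alpha,\beta\in\mathbb F_p^{\mathbf S}$ put
$$\psi_w(\alpha,\beta)=\Big(\sum_{a\in\mathbf S}\pi_\lambda(w,a)\alpha_a\Big)\Big(\sum_{b\in\mathbf S}\sigma(w,b)\beta_b\Big).$$
Then $\varphi_w=\psi_w(r,\mathbf 1)-\psi_w(\mathbf 1,r)$. Solve $M_\lambda[\mathbf S,\mathbf S]\hat\alpha=\alpha$ and $M_\mu[\mathbf S,\mathbf S]\hat\beta=\beta$. By (1),
$$\psi_w(\alpha,\beta)=\Big(\sum_{c\in\mathbf S}M_\lambda(w,c)\hat\alpha_c\Big)\Big(\sum_{d\in\mathbf S}M_\mu(w,d)\hat\beta_d+\sum_{d\in\mathbf S\cap\mathbf U\cap Pa(w)}\mu_{d\to w}\beta_d\Big),$$
which takes time $\mathcal O(k)$ to evaluate. Summing over $w\ge j$ gives
$$\sum_{w\ge j}\psi_w(\alpha,\beta)=\sum_{c,d\in\mathbf S}\hat\alpha_cT_j(c,d)\hat\beta_d+\sum_{c\in\mathbf S}\ \sum_{d\in\mathbf S\cap\mathbf U}\hat\alpha_cT'_j(c,d)\beta_d,\tag{2}$$
which takes time $\mathcal O(k^2)$. □

We can now state the algorithm. All zero tests refer to the substituted values for the current state.

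> **function** FASTMINSEP($\mathbf X,\mathbf Y,\mathbf I,\mathbf F$)
> 1. $(\mathbf S,\mathcal P):=(\mathbf S_n,\mathcal P_n)$
> 2. **if** $\mathbf X$ and $\mathbf Y$ lie in the same class **then return** $\bot$
> 3. **while** $\Phi_1\ne0$ **do**
>    * find the largest $w$ with $\Phi_w\neq0$ by binary search
>    * $C(w):=\{a\in\mathbf S\mid\pi_\lambda(w,a)\ne0\}\cup(Pa(w)\cap\mathbf U)$
>    * update $(\mathbf S,\mathcal P)$ by rule (K) or (M) of Lemma 4.4
> 4. **return** $\mathbf S\setminus\mathbf U$

**Theorem 5.4.** *Fix a constant $\gamma>0$. A DAG, CPDAG or RCG can be preprocessed so that each query, with probability at least $1-n^{-\gamma}$, is answered correctly within either of the following bounds.*

*(a) Query time $\mathcal O(k^3\log n)$, with preprocessing time $\mathcal O(\min\{n^2m,n^{3.26}\})$ and tables of size $\mathcal O(n^3)$.*

*(b) Query time $\mathcal O(kn+k^3)$, with preprocessing time $\mathcal O(nm)$ and tables of size $\mathcal O(n^2)$.*

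*Proof.* By (F3) we may assume that the graph is a DAG. Consider first the *ideal run* of FASTMINSEP, in which the zero tests are applied to the polynomials themselves. By Lemma 5.2, the condition $\Phi_j\ne0$ is monotone in $j$, and binary search finds the largest critical node. By Lemma 4.4, the run passes through the states of SWEEP and has at most $2k$ iterations. Its answer is correct by Lemma 4.2.

For (b), omit the tables $J,T,T'$. Scan $w=n,\dots,1$ once and update the state whenever $\varphi_w\neq0$. The same lemmas show that the ideal version of this run is correct.

In both cases the ideal run depends only on the graph and the query, and it makes $\mathcal O(n^2)$ zero tests. A non-zero polynomial of degree less than $2n$ vanishes at a uniform random point with probability less than $2n/p$ [11]. So the actual run coincides with the ideal one with probability $1-\mathcal O(n^3/p)$. We take for $p$ a sufficiently large prime of order $n^{\gamma+3}$, found by sampling and primality testing. Field operations then take constant time.

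When the runs coincide, Lemmas 5.1 and 5.3 bound the time. In (a), the initial state costs $\mathcal O(k^3)$ and each iteration costs $\mathcal O(k^2\log n)$. In (b), the initial state and the scan cost $\mathcal O(kn)$, and each change of state costs $\mathcal O(k^2)$. □

The ideal answer does not depend on the random values. Until the first error, a user who chooses queries based on earlier answers therefore asks the same queries as against SWEEP. Thus $N$ adaptive queries are all answered correctly with probability at least $1-Nn^{-\gamma}$.

### 5.3 Ancestral graphs

Bidirected edges join hubs to each other, so the description of the state by directed paths no longer applies. We can still remove the dependence on $m$.

**Theorem 5.5.** *An AG can be preprocessed deterministically in time $\mathcal O(n^2m)$ so that, for every query, an admissible separator of minimum cardinality, or $\bot$ if none exists, is found in time $\mathcal O(k^3n)$.*

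*Proof.* For each node $v$, store the forests (F4) of $\mathcal H_{pAn(v)}$. For each pair $v,v'$, possibly equal, store a spanning forest of the hub–hub edges of $\mathcal H_{pAn(\{v,v'\})}$.

Given a query and $j\ge1$, let $\mathcal K_j$ be the spanning subgraph of $\mathcal H_{\mathbf A}$ (without links) formed by

* the first $j$ forests of every $v\in\mathbf Q$,
* the hub forests of all pairs in $\mathbf Q$, and
* all edges incident with $\mathbf U\cap\mathbf A$.

It has $\mathcal O(k(k+j)n)$ edges and can be built in that time.

Let $\mathbf Z\subseteq\mathbf R\cap\mathbf A$. We claim that $\mathcal K_j-\mathbf Z$ and $\mathcal H_{\mathbf A}-\mathbf Z$ have the same components if $|\mathbf Z|<j$ or $\mathbf Z=\mathbf R\cap\mathbf A$. Consider an edge of $\mathcal H_{\mathbf A}-\mathbf Z$. If it joins two hubs, its ends are connected in one of the hub forests, and these avoid $\mathbf Z$. If $\mathbf Z=\mathbf R\cap\mathbf A$, every other edge is incident with $\mathbf U$ and so belongs to $\mathcal K_j$.

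Suppose instead that $|\mathbf Z|<j$. An edge that does not join two hubs lies in $\mathcal H_{pAn(v)}$ for a single $v\in\mathbf Q$, because $pAn(v)$ is closed under parents and undirected neighbors. By (F4), either the edge is in $\mathcal K_j$, or its ends are joined there by $j$ internally disjoint paths, one of which avoids $\mathbf Z$. This proves the claim.

By the claim and Lemma 4.1, a search in $\mathcal K_1-(\mathbf R\cap\mathbf A)$ decides in time $\mathcal O(k^2n)$ whether the answer is $\bot$. If it is not, try $j=1,2,4,\dots$. Delete $\mathbf I$ from $\mathcal K_j$, give the other nodes of $\mathbf R$ capacity one, and give all remaining vertices infinite capacity. At most $j$ flow augmentations decide whether $\mathcal K_j$ has a cut with fewer than $j$ nodes, counting $\mathbf I$, and if so find a smallest one.

By the claim, $\mathcal K_j$ and $\mathcal H_{\mathbf A}$ have the same cuts of size less than $j$. So the first success gives a minimum cut of $\mathcal H_{\mathbf A}$, and it occurs for some $j\le2k$. By Lemma 4.1 this cut is a minimum admissible separator. The times $\mathcal O(jk(k+j)n)$ sum to $\mathcal O(k^3n)$. □

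### 5.4 Obstacles to further improvement

The table $J$ is the only part of our DAG preprocessing that takes more than cubic time. It uses a matrix product of the same shape as the 4-clique algorithm of Eisenbrand and Grandoni [2]. The following reduction explains the connection.

**Proposition 5.6.** *Suppose that DAGs can be preprocessed in time $P(n)$ so that queries have error probability at most $n^{-4}$ and those with $k=3$ take time $\tau(n)$. Then a 4-clique in an $N$-vertex graph can be detected with bounded error in time $\mathcal O(P(4N)+N^3\tau(4N))$.*

*Proof.* Create nodes $x_v,y_v,c_v,d_v$ for every vertex $v$. For every ordered pair $(v,s)$ of adjacent vertices, add $x_v\to c_s$, $y_v\to c_s$ and $c_s\to d_v$. By Lemma 4.1, the query $(\{x_u\},\{y_v\},\{d_w\},\emptyset)$ has answer $\bot$ iff $x_u$ and $y_v$ have a common child in $An(d_w)$. This holds iff $u,v,w$ have a common neighbor. Ask this query for every triangle, and abort it after $\tau(4N)$ steps. A query with answer $\bot$ has $k=3$, so it finishes in time. □

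The next reduction concerns the factor $n$ in Theorem 5.5 and the presence of $|\mathbf F|$ in $k$.

**Proposition 5.7.** *Given sets $B_1,\dots,B_N$ and an integer $q\geq1$, one can construct an AG of size $\mathcal O(q(N+\sum_i|B_i|))$ in which each question "is $B_{i_1}\cap\dots\cap B_{i_q}$ non-empty?" amounts to asking whether a query on $q+2$ nodes has answer $\bot$. The same holds for a DAG if all queries additionally contain one fixed forbidden set.*

*Proof.* Take two nodes $x,y$. For each element $e$ add a path $x\leftrightarrow c_{e,1}\leftrightarrow\dots\leftrightarrow c_{e,q}\leftrightarrow y$. Add nodes $d_{i,j}$ and edges $c_{e,j}\to d_{i,j}$ whenever $e\in B_i$. Ask for a separator of $x$ and $y$ with $\mathbf I=\{d_{i_1,1},\dots,d_{i_q,q}\}$. By Lemma 4.1, the answer is $\bot$ iff one of the paths lies entirely in $\mathbf A$, that is, iff some $e$ belongs to all $q$ sets. For the DAG, replace every bidirected edge by a forbidden common parent. □

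## 6 APPLICATIONS

Although forbidden nodes count towards $k$ in general, two natural large forbidden sets can be handled without listing them.

### 6.1 Separators available by a deadline

Suppose the nodes of a DAG are numbered by time of measurement, and that this order is topological.

**Corollary 6.1.** *Within the bounds of Theorem 5.4, one finds a minimal separator whose last node is as early as possible among all admissible separators.*

*Proof.* The output minimizes $\sum_{w\in\mathbf Z}2^w$ by Lemma 4.2. If some admissible separator lies in $\{1,\dots,t\}$, this sum is less than $2^{t+1}$. So the output lies in $\{1,\dots,t\}$ as well. □

A single query thus decides, for every deadline at once, whether a separator is available by that time.

### 6.2 Adjustment sets

Let $y\ne x$ be a descendant of $x$ in a DAG $\mathcal G$, and consider a query $(\{x\},\{y\},\mathbf I,\mathbf F)$ with $\mathbf I\cap De(x)=\emptyset$. Let $\mathcal G'$ be $\mathcal G$ without the edges out of $x$. A *back-door set* is an admissible separator of $x$ and $y$ in $\mathcal G'$ that contains no descendant of $x$ in $\mathcal G$. Such a set is a valid adjustment set [9]. Both $\mathcal G'$ and the excluded descendants depend on the query, so Theorem 5.4 does not apply directly.

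**Proposition 6.2.** *A minimal back-door set, or $\bot$ if none exists, can be found within the bounds of Theorem 5.4(a). One preprocessing serves all $x,y,\mathbf I,\mathbf F$, and the descendants of $x$ need not be listed in $\mathbf F$.*

*Proof.* The set $\mathbf A$ is the same in $\mathcal G$ and $\mathcal G'$. The descendants of $x$ in $\mathbf A\setminus\{x\}$ form the set $\mathbf B=(De(x)\setminus\{x\})\cap An(y)$, taken in $\mathcal G$. Run the sweep on $\mathcal G'$ with an additional link $u-y$ for every $u\in\mathbf F$ with $Ch[u]\cap\mathbf B\ne\emptyset$. This condition depends only on $(u,x,y)$ and can be tabulated like $J$.

Every node of $\mathbf B$ has a directed path to $y$ within $\mathbf B$. After deleting a set that avoids $\mathbf B$, the ends of each new link are therefore connected even without the link. Hence the new links do not affect whether such a set is a cut. By Lemma 4.1, the minimal back-door sets are exactly the inclusion-minimal cuts that avoid $\mathbf B$. In particular, the answer $\bot$ is correct whenever it is returned.

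Otherwise the sweep returns an inclusion-minimal cut, and we must show that it avoids $\mathbf B$. Suppose $w$ is the first node of $\mathbf B$ to be kept. Just before that, $D(w)\subseteq\mathbf S\cap\mathbf B\subseteq\mathbf F\cup\{y\}$, and $x$ is not a parent of $w$ in $\mathcal G'$. So every contact $u$ of $w$ lies in $\mathbf F\cup\{y\}$ and satisfies $Ch[u]\cap\mathbf B\ne\emptyset$. All contacts are thus in the class of $y$, contradicting Lemma 4.4.

It remains to run FASTMINSEP with the tables of $\mathcal G$. Since $x$ is always an anchor, the paths counted by $\pi_\lambda$ and $\pi_\mu$ use no edge out of $x$. These polynomials are therefore the same in both graphs, and (1) can be used with the matrices of $\mathcal G$. Besides the new links, two changes suffice. In the last sum of (2) we omit $d=x$. In Lemma 5.1, a node $u\neq x$ now shares a hub with $x$ iff $u\to x$. □

## 7 CONCLUSIONS AND DISCUSSION

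After polynomial preprocessing, a minimal separator in a DAG, CPDAG or RCG can be found in time polynomial in the length of the query and its answer. The same holds for minimal back-door sets in DAGs.

For AGs our query time still contains a factor $n$, and for DAGs it depends on the number of forbidden nodes. By Proposition 5.7, extending Theorem 5.4(a) to AGs, or dropping $|\mathbf F|$ from $k$, would give a data structure for $q$-wise set intersection with query time $\mathrm{poly}(q)\log n$ and a preprocessing exponent independent of $q$. We know of no such structure, but we have not ruled it out.

It also remains open whether Theorem 5.4(a) can be derandomized, and whether nearly quadratic space suffices when no nodes are forbidden and a separator is known to exist.
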